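\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Nt}{\tilde{\mathcal{N}}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\half}{\lfloor r/2\rfloor}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{The Limits of Cardinality-Minimal Explanation\\ for Monotonic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

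\begin{abstract}
Abductive and contrastive explanations justify a prediction by a small set of input features. El Harzli, Cuenca Grau and Horrocks stated that, for monotonic neural networks with continuous activations, a greedy black-box algorithm finds such explanations of minimum cardinality. In this paper, we show that this statement is false and determine what can be achieved instead. Already for three ReLU neurons, polynomially many evaluations of the model, its gradient and its integrated gradients cannot approximate the minimum within a factor $o(n/\log n)$, where $n$ is the number of features. If the first layer is known and has fixed rank $r$, there is a sharp threshold. Exceeding the minimum by fewer than $\half$ features takes $2^{\Omega(n)}$ evaluations. An excess of $\half$ is attainable in polynomial time, whatever the depth, width and activations of the network. It is also attained by a random list of $O((n\log n)^r)$ candidates chosen without looking at the later layers, and no constant excess allows a list shorter than $\Omega(n^r)$.
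\end{abstract}

\section{Introduction}

Neural networks increasingly take part in decisions that have to be justified. The most widely used justifications are attribution scores, such as integrated gradients \cite{ig}, which rank the input features by importance. A high rank, however, does not guarantee that a feature helps to preserve or to overturn the prediction.

Formal explanations do provide such guarantees \cite{shih,ignatiev}. An \emph{abductive} explanation is a set of features whose values force the prediction, and a \emph{contrastive} explanation is a set of features through which the prediction can be changed. Small explanations are the most informative, but finding the smallest is intractable for ReLU networks \cite{barcelo}, and strong inapproximability results are known \cite{briefly}. This has led to the study of restricted models, such as neural additive models \cite{nam,anyorder} and monotonic classifiers. For the latter, subset-minimal explanations are computable in polynomial time \cite{monotonic}.

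El Harzli, Cuenca Grau and Horrocks \cite{source} studied cardinality-minimal explanations for networks with non-negative weights. They proved NP-hardness for step activations. For activations that are continuous, non-decreasing and differentiable almost everywhere, they proposed a greedy algorithm that uses the model as a black box, and they argued through integrated gradients that it is exact.

In this paper, we ask how much of this positive result can be achieved by any algorithm. We first show that the greedy algorithm may return all $n$ features when two suffice. No other black-box algorithm can repair this. On networks with three ReLU neurons, the best approximation factor attainable with polynomially many queries is $\Theta(n/\log n)$, even if the queries return gradients and integrated gradients (Theorem~\ref{th:blackbox}).

The argument in \cite{source} treats all gradients of the network as parallel, which is justified when the first weight matrix has rank one. We therefore let the algorithm read this matrix and take its rank $r$ as the parameter. The width of the first layer is unrestricted, and the later layers may compute any monotonic function. We measure an explanation by its \emph{excess}, the number of features by which it exceeds the minimum. For fixed $r\geq2$, we show that an excess below $\half$ is NP-hard to achieve and requires exponentially many evaluations of the model (Theorems~\ref{th:np} and~\ref{th:calls}).

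Our main technical results show that these bounds are exact. The $n$ prefixes examined by the greedy algorithm can be replaced by a random list of $O((n\log n)^r)$ sets, which does not depend on the later layers and is likely to contain an explanation of excess at most $\half$ (Theorem~\ref{th:list}). The exponent $r$ is optimal, and it remains optimal if any larger constant excess is allowed. The same excess is achieved by a deterministic algorithm in polynomial time, with a larger exponent (Theorem~\ref{th:algorithm}). Rankings by gradient-based attributions cannot reach the threshold for $r\geq3$: their worst-case excess is exactly $r-1$ (Proposition~\ref{prop:ranking}).

Two lines of earlier work are close to ours. For an explicit system of $r$ linear inequalities, one can round a basic solution of the linear relaxation, which has at most $r$ fractional entries \cite{frieze}, and two inequalities already encode \textsc{Partition} \cite{magazine}. Theorem~\ref{th:np} is a routine extension of that encoding. A network of rank $r$, in contrast, may have arbitrarily many first-layer neurons and a non-convex decision region, which we access only by evaluation. In multiobjective optimisation, Bazgan et al.\ \cite{bazgan} used majority tournaments \cite{alon} to show that there are small approximate Pareto sets that are exact in half of the objectives. They also showed that the usual gap oracle does not suffice to compute them. We borrow their majority idea. We add a choice of coordinates in which one feature repairs each inexact objective, a nearly optimal count of candidates, and a polynomial-time construction for subset sums.

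\section{Preliminaries and Background}

In this section, we define the networks and explanations that we study and the ways in which an algorithm may access a network.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. A set $S\subseteq[n]$ has complement $\overline S$ and indicator vector $\one_S$. The vector $\vx^{S|\vy}$ agrees with $\vy$ on $S$ and with $\vx$ elsewhere. We abbreviate $\sum_{i\in S}x_i$ as $x(S)$ and, for vectors $\va_1,\dots,\va_n$, we abbreviate $\sum_{i\in S}\va_i$ as $\va(S)$. Inequalities between vectors are component-wise. Constants in asymptotic notation may depend on the rank $r$, except where that dependence is displayed.

\paragraph{Monotonic Networks.} A fully-connected network (FCN) $\N$ maps $\vx^0=\vx$ through layers $\vx^\ell=\sigma^\ell(\mathbf W^\ell\vx^{\ell-1}+\mathbf b^\ell)$ to a scalar $\Nt(\vx)$. Its prediction $\N(\vx)$ is $1$ if $\Nt(\vx)\geq t$, for a threshold $t$, and $0$ otherwise. It is \emph{monotonic} if its weights are non-negative and its activations are non-decreasing. Following \cite{source}, a non-decreasing activation is \emph{admissible} if it is continuous and almost everywhere differentiable. The \emph{rank} of $\N$ is the rank of $\mathbf W^1$.

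The domain $\Delta$ is a product of subsets of $\mathbb R$, with least element $\mathbf l$ and greatest element $\mathbf u$. In statements about running time, all data are rationals written in binary, and predictions are assumed to be computable in polynomial time.

\paragraph{Explanations.} A set $S$ is a \emph{contrastive explanation} for $\vx$ if $\N(\vx^{S|\vy})\neq\N(\vx)$ for some $\vy\in\Delta$. It is an \emph{abductive explanation} if $\N(\vy^{S|\vx})=\N(\vx)$ for all $\vy\in\Delta$. We assume that $\N$ is not constant, so both kinds exist. The \emph{excess} of an explanation is its size minus the least size of an explanation of the same kind.

Let $\N$ be monotonic, and let $\vx'=\mathbf u$ if $\N(\vx)=0$ and $\vx'=\mathbf l$ otherwise. Set $(\vv,\vv',c)=(\vx,\vx',1-\N(\vx))$ in the contrastive case and $(\vv,\vv',c)=(\vx',\vx,\N(\vx))$ in the abductive case. Then
\begin{equation}\label{eq:test}
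S\text{ is an explanation}\iff \N(\vv^{S|\vv'})=c.
\end{equation}
The \emph{effect} $\va_i$ of feature $i$ is the $i$-th column of $\mathbf W^1$ multiplied by $|v_i'-v_i|$. For a network of rank $r$, the effects span a space of dimension at most $r$. Passing from $\vv$ to $\vv^{S|\vv'}$ changes the first-layer pre-activations by $\va(S)$ if $c=1$, and by $-\va(S)$ if $c=0$. Hence, if $S$ is an explanation and $\va(T)\geq\va(S)$, then $T$ is an explanation.

Our lower bounds hold for $\Delta=\{0,1\}^n$ and for $\Delta=[0,1]^n$. On these domains, the contrastive explanations for $\zero$ and the abductive explanations for $\one$ are the same sets, namely those with $\N(\one_S)=1$. Likewise, the contrastive explanations for $\one$ and the abductive explanations for $\zero$ are the sets with $\N(\one_{\overline S})=0$. Each lower bound therefore applies to both kinds of explanation.

\paragraph{Access to the Model.} A \emph{call} returns $\Nt$ at one point of $\Delta$. A \emph{probe} is stronger. It names a point or a line segment in $[0,1]^n$, and returns any information determined by the restrictions of $\Nt$ to arbitrarily small neighbourhoods of it. One probe can thus return a value, a gradient, or a vector of integrated gradients.

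Randomised algorithms must succeed with probability at least $1/2$ on every instance. To prove a lower bound for them, it suffices to bound the success probability of deterministic algorithms on a random instance.

\section{Intractability for Admissible Activations}

We begin with the greedy algorithm of \cite{source}. For a contrastive explanation of a positive prediction, it sorts the features by the output obtained when each one alone is lowered, smallest output first. It then lowers the features in this order until the prediction changes. Let $n\geq3$, $t=1$, $\vx=\one$, and
\[
\Nt(\vx)=\relu\bigl(2\,\relu(x_1+\dots+x_{n-1}-n+2)+\relu(x_n)\bigr).
\]
Lowering a feature $i<n$ gives output $1$, and lowering feature $n$ gives output $2$. Feature $n$ is thus sorted last, and the prediction does not change until it is reached. The algorithm returns $[n]$, although $\{1,n\}$ is an explanation. Its abductive version performs the same computation on input $\zero$.

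This refutes Theorems~3 and~4 of \cite{source}; the hardness theorems of that paper are unaffected. The error is in the inductive step of its Lemma~1, where coefficients $B_i^j$ that depend on a hidden neuron $j$ are replaced by a single coefficient $B_i$. The lemma would make all gradients parallel, whereas our network has gradients $(2,\dots,2,1)$ and $(0,\dots,0,1)$.

We next show that every black-box algorithm fails on networks of this size. We hide a random set, as is standard in oracle lower bounds (see, e.g., \cite{svitkina}). Non-negative ReLU networks can do so even against real-valued probes.

\begin{theorem}\label{th:blackbox}
Let $1\leq k<K\leq n$. Consider monotonic ReLU networks with two hidden neurons and one output neuron whose smallest explanation has size $k$. If an algorithm accesses such networks only through $Q$ probes and finds an explanation of size less than $K$, then $Q(n+1)+1\geq\frac12(n/K)^k$.
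\end{theorem}

\begin{proof}
Let $R\subseteq[n]$ be a uniformly random set of size $k$, let $t=\eta=1/(n+2)$, and define
\[
\Nt_R(\vx)=\relu\bigl(\relu(x(R)+1)+\relu(x(\overline R)-K+k)-k-1+\eta\bigr).
\]
On a neighbourhood of $[0,1]^n$ we have
\[
\Nt_R(\vx)=\max\{x(R)-k+\eta,\;f(\vx)\},\qquad\text{where } f(\vx)=\max\{0,\;x([n])-K+\eta\}.
\]
Thus $\N_R(\one_S)=1$ exactly if $S\supseteq R$ or $|S|\geq K$.

The functions $\Nt_R$ and $f$ agree near $\vx\in[0,1]^n$ unless $x(R)-k+\eta\geq f(\vx)$. In that case $x(R)\geq k-\eta$ and $x([n])\leq K$. The set $H(\vx)=\{i: x_i\geq1-\eta\}$ then contains $R$ and has size at most $K/(1-\eta)<K+1$. Along a segment, each feature enters or leaves $H(\vx)$ at most once, so $H$ takes at most $n+1$ values.

Run a deterministic algorithm against $f$. Collect its output and the values of $H$ along its probes, keeping only the sets of size at most $K$. This gives at most $Q(n+1)+1$ sets, each of which contains $R$ with probability at most $(K/n)^k$. If none contains $R$, the run against $\Nt_R$ is identical, and it fails.
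\end{proof}

Taking $K=\lfloor n/2\rfloor$ and $k$ a large enough multiple of $\log n$, we see that polynomially many probes leave an approximation factor of $\Omega(n/\log n)$. This is tight by a standard argument: split the features into $\lceil\log_2 n\rceil$ blocks of nearly equal size and apply \eqref{eq:test} to every union of blocks.

From now on, the algorithm may therefore read the first layer. Exact solutions remain hard to find even if it reads the entire network.

\begin{theorem}\label{th:np}
Fix $r\geq2$ and a non-constant admissible activation $\sigma$ that is bounded from below, such as ReLU or sigmoid. Finding an explanation of excess less than $\half$ is NP-hard for two-layer monotonic FCNs with activation $\sigma$ and at most $r$ hidden neurons.
\end{theorem}

\begin{proof}
Let $\mA$ be a non-negative integer matrix with $d\leq r$ rows, and let $\boldsymbol\theta\leq\mA\one$ be a positive integer vector. We first build a network such that $\N(\one_{\overline S})=0$ exactly if $\mA\one_S\geq\boldsymbol\theta$. Since $\sigma$ is not constant and tends to its infimum at $-\infty$, there are rationals $\beta_0<\beta_1$ with
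\[
d\,\sigma(\beta_0)<\sigma(\beta_1)+(d-1)\inf\sigma.
\]
Hidden neuron $j$ has pre-activation $\beta_0+(\beta_1-\beta_0)(\boldsymbol\theta-\mA(\one-\vx))_j$. On input $\one_{\overline S}$, the sum of the hidden neurons is at most the left-hand side if $\mA\one_S\geq\boldsymbol\theta$, and at least the right-hand side otherwise. The output neuron applies an increasing rational affine map that sends these two ranges below $\beta_0$ and above $\beta_1$. We choose a rational $t$ strictly between $\sigma(\beta_0)$ and $\sigma(\beta_1)$.

We reduce from the following NP-complete version of \textsc{Partition} \cite[SP12]{garey}: given positive integers $s_1,\dots,s_{2k}$ with sum $2M$, decide whether $k$ of them sum to $M$. Consider the columns $(2M+s_i,\,2M-s_i)$ and the target $(2kM+M,\,2kM-M)$. Adding the two coordinates shows that at least $k$ columns are needed to reach the target. A set of $k$ columns reaches it exactly if its numbers sum to $M$, and any $k+1$ columns reach it.

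Let $\mA$ be block-diagonal with $h=\half$ copies of these columns, and let $\boldsymbol\theta$ repeat the target $h$ times. The smallest explanation has size $hk$ on positive instances and $hk+h$ on negative ones. An explanation of excess less than $h$ distinguishes the two cases.
\end{proof}

Our last lower bound is unconditional. It concerns algorithms that know the first layer and explore the remaining layers through calls, with no limit on computation. It also covers \emph{candidate lists}. These are possibly random families of sets, chosen from the first layer, $\vv$ and $\vv'$ alone. A list \emph{achieves excess $e$} if, for every choice of the later layers, it contains an explanation of excess at most $e$ with probability at least $1/2$. Its \emph{length} is the largest size of the family.

\begin{theorem}\label{th:calls}
Fix $r\geq2$ and consider monotonic FCNs with admissible activations and a known first layer of rank at most $r$.
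\begin{enumerate}
\item[(a)] Finding an explanation of excess less than $\half$ requires $2^{\Omega(n)}$ calls.
\item[(b)] For an integer $e\geq0$, let $D=\lfloor n/r\rfloor/(e+1)$. Finding an explanation of excess at most $e$ requires $D^{r-1}/(2r)-1$ calls, and a candidate list achieving excess $e$ requires length $D^r/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use the same gadget, with activation $\sigma(y)=\min\{1,\max\{0,y\}\}$ and threshold $t=1$. Let $\mA$ be a non-negative integer matrix with $d$ rows, all of whose columns sum to $M\geq1$. For a non-empty set $R$ of columns and an integer $e\geq0$, define
\begin{align*}
\phi_{|R|}(\vx)&=\sigma\Bigl(2\sum\nolimits_j(\mA\vx)_j-2M(|R|+e)\Bigr),\\
\psi_R(\vx)&=\sigma\Bigl(\sum\nolimits_j\sigma\bigl(2d\,(\mA\vx-\mA\one_R)_j+1\bigr)-d+1\Bigr),\\
g_R(\vx)&=\sigma\bigl(\phi_{|R|}(\vx)+\psi_R(\vx)\bigr).
\end{align*}
As $\sigma$ is the identity on $[0,1]$, the function $g_R$ is computed by a monotonic FCN whose first layer outputs a scaled copy of $\mA\vx$ and does not depend on $R$. We have $g_R(\one_S)=1$ if $|S|>|R|+e$ or $\mA\one_S\geq\mA\one_R$, and $g_R(\one_S)=0$ otherwise. Since the column sums are equal, $R$ is a smallest explanation.

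Say that $\vx$ \emph{detects} $R$ if $g_R(\vx)\neq\phi_{|R|}(\vx)$. The indicator vector of every explanation of excess at most $e$ detects $R$. Detection requires $\psi_R(\vx)>0$ and $\phi_{|R|}(\vx)<1$. The entries of $\mA\vx-\mA\one_R$ then exceed $-1/(2d)$ and sum to less than $eM+1/2$, so each lies in the open interval
\[
\bigl(-\tfrac1{2d},\;eM+1-\tfrac1{2d}\bigr).
\]
Consequently, among the sets $R$ detected by a given point, each entry of $\mA\one_R$ takes at most $eM+1$ values.

For (a), let $h=\half$ and form $h$ blocks of $m=2\lfloor n/(2h)\rfloor$ features. Here and in (b), leftover features have weight zero. On each block, use the gadget with $e=0$, with columns $(2^m+2^i,\,2^m-2^i)$ for $i\in[m]$, and with an independent uniformly random set $R_b$ of size $m/2$. Distinct sets of this size have distinct sums, so a point detects at most one of them in each block.

The network outputs $\sigma(\sum_b g_{R_b}-h+1)$ and has rank $2h\leq r$. An explanation of excess less than $h$ has excess zero in some block $b$, and hence detects $R_b$. Run a deterministic algorithm with $Q$ calls against the function in which each $g_{R_b}$ is replaced by $\phi_{m/2}$. Unless one of its calls or its output detects some $R_b$, the run against the true network is identical and fails. The success probability is thus at most $h(Q+1)/\binom{m}{m/2}$, which proves (a).

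For (b), form $r$ groups of $m=\lfloor n/r\rfloor$ features, and let the rows of $\mA$ be their indicator vectors, so that $M=1$. The gadget depends only on $\mA\one_R$, which can be any vector in $[m]^r$. A point detects at most $(e+1)^r$ of these vectors. Choosing the vector uniformly at random gives the bound for lists.

For calls, choose the vector uniformly among those with the most frequent sum $k$. There are at least $m^{r-1}/r$ such vectors, and a point detects at most $(e+1)^{r-1}$ of them. Comparing with a run against $\phi_k$ bounds the success probability by $r(Q+1)/D^{r-1}$.
\end{proof}

\section{Achieving the Optimal Excess}

In this section, we show that excess $\half$ is attainable for all monotonic FCNs of rank $r$. The activations need not be continuous. We work only with the effects, through the following notion.

\begin{definition}
A set $T$ \emph{dominates} a set $S$ if $\va(T)-\va(S)$ is a non-negative linear combination of $\va_1,\dots,\va_n$.
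\end{definition}

Effects are non-negative vectors, so a set that dominates an explanation is an explanation. It therefore suffices to find a small family in which every $S$ is dominated by a set of size at most $|S|+\half$.

\subsection{Properties of Monotonic Networks of Low Rank}

Suppose that the total effects of two sets are close in a basis of features that neither set uses. Then either set can be made to dominate the other, at the cost of one feature for each coordinate in which it falls short.

\begin{lemma}\label{lem:repair}
Let $T$ and $B$ be disjoint, and let $\va(T)-\va(S)=\sum_{b\in B}w_b\va_b$ with all $w_b\geq-1$. Then $T\cup\{b\in B:w_b<0\}$ dominates $S$.
\end{lemma}

\begin{proof}
Adding $b$ to $T$ replaces the coefficient $w_b$ by $w_b+1\geq0$.
\end{proof}

One of the two sets falls short in at most half of the coordinates. To exploit this, we must group the $2^n$ sets into few classes that share a basis. We choose the basis by sampling features in proportion to their distance from the current span, in the spirit of \cite{deshpande}. We coordinate the choices for different sets through shared exponential variables, as in \cite{cohen}.

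\begin{theorem}\label{th:list}
Fix $r$, and let $\va_1,\dots,\va_n$ span a space of dimension at most $r$. There is a random family of $O((n\log n)^r)$ sets such that every $S\subseteq[n]$ is, with probability at least $1/2$, dominated by a member of size at most $|S|+\half$.
\end{theorem}

\begin{proof}
Draw independent exponential variables $\xi_{j,i}$ of mean $1$, for $j\in[r]$ and $i\in[n]$.

\emph{Labels.} For each set $S$, define features $b_1,b_2,\dots\in\overline S$ as follows. Let $\pi_j$ be the orthogonal projection with kernel spanned by $\va_{b_1},\dots,\va_{b_{j-1}}$. Put $d_j(i)=\|\pi_j\va_i\|_2$ and $L_j=\sum_{i\in\overline S}d_j(i)$. If $L_j=0$, stop. Otherwise, let $b_j$ minimise $\xi_{j,i}/d_j(i)$ over all $i\in\overline S$ with $d_j(i)>0$. The process ends with a set $B=\{b_1,\dots,b_\rho\}$, where $\rho\leq r$, whose effects form a basis of the span of the effects in $\overline S$. Write $\va(\overline S)=\sum_j\alpha_j\va_{b_j}$. The \emph{label} of $S$ is
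\[
(b_1,\dots,b_\rho,\lfloor\alpha_1\rfloor,\dots,\lfloor\alpha_\rho\rfloor).
\]
Let $\kappa=\ln(10r)$, and call $S$ \emph{regular} if $L_j\,\xi_{j,b_j}/d_j(b_j)\leq\kappa$ for all $j\leq\rho$. Given the earlier steps, the minimum $\xi_{j,b_j}/d_j(b_j)$ is exponential with rate $L_j$. A fixed set is therefore irregular with probability at most $r\exp(-\kappa)=1/10$.

\emph{Counting the labels of regular sets.} Fix $b_1,\dots,b_\rho$ and $\lfloor\alpha_{j+1}\rfloor,\dots,\lfloor\alpha_\rho\rfloor$. Applying $\pi_j$ to the expansion of $\va(\overline S)$ gives
\[
\alpha_j\,\pi_j\va_{b_j}+\sum_{\ell>j}\lfloor\alpha_\ell\rfloor\,\pi_j\va_{b_\ell}
=\sum_{i\in\overline S}\pi_j\va_i-\sum_{\ell>j}(\alpha_\ell-\lfloor\alpha_\ell\rfloor)\,\pi_j\va_{b_\ell}.
\]
The right-hand side combines the vectors $\pi_j\va_i$, $i\in\overline S$, with coefficients in $[0,1]$. For regular $S$, its norm is thus at most $L_j\leq\kappa\,d_j(b_j)/\xi_{j,b_j}$. On the left-hand side, everything except $\alpha_j$ is fixed. Hence $\alpha_j$ lies in a fixed interval of length $2\kappa/\xi_{j,b_j}$, and $\lfloor\alpha_j\rfloor$ takes at most $2+2\kappa/\xi_{j,b_j}$ values. Summing over the sequences $b_1,\dots,b_\rho$, the number of labels of regular sets is at most
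\[
\sum_{\rho=0}^r\prod_{j=1}^{\rho}X_j,\qquad\text{where } X_j=\sum_{i=1}^n\bigl(2+2\kappa/\xi_{j,i}\bigr).
\]
With probability at least $9/10$, all $\xi_{j,i}$ are at least $1/(10rn)$. The contribution of this range to the expectation of $1/\xi_{j,i}$ is at most $1+\ln(10rn)$. By Markov's inequality, with probability at least $8/10$ every $X_j$ is at most $10rn\,(2+2\kappa(1+\ln(10rn)))$. There are then $O((n\log n)^r)$ labels of regular sets. If this event fails, we output the empty family.

\emph{Covering a class.} Consider the class of regular sets with a given label. Any $S$ and $T$ in the class are disjoint from $B$, and
\[
\va(T)-\va(S)=\va(\overline S)-\va(\overline T)=\sum_{b\in B}w_b\va_b\quad\text{with all }|w_b|<1.
\]
Define $\mathrm{cost}(T,S)=|T|-|S|+|\{b:w_b<0\}|$, and say that $T$ \emph{covers} $S$ if this cost is at most $\half$. Since $\mathrm{cost}(T,S)+\mathrm{cost}(S,T)\leq r$, at least one of the two sets covers the other.

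If $S$ and $T$ are drawn independently from any one distribution on the class, then $T$ thus covers $S$ with probability at least $1/2$. As for tournament games \cite{fisher}, the minimax theorem gives a distribution of $T$ that covers every fixed $S$ in the class with probability at least $1/2$. Draw three sets from it, and add $T\cup B'$ to the family for each drawn $T$ and each $B'\subseteq B$.

By Lemma~\ref{lem:repair}, a covered set $S$ is dominated by a member of size at most $|S|+\half$. The failure probability for a fixed $S$ is at most $1/10+2/10+1/8<1/2$.
\end{proof}

This proof solves games with exponentially many strategies, so it does not give an efficient algorithm. For that purpose, we need a set that beats $S$ in half of the coordinates by a margin large enough to survive rounding. The available margins can be exponentially small and can differ between coordinates. We show that they can nevertheless be made comparable to the uncertainty about $S$ that remains after constantly many guesses.

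Let $r\geq1$ and $\vz_1,\dots,\vz_n\in[-1,1]^r$, and write $z_{i,j}$ for coordinate $j$ of $\vz_i$. Partition $[-1,1]^r$ into $(4r)^r$ cubes of side $1/(2r)$. A \emph{cell} is the set of indices whose vectors lie in one cube. A \emph{cut} of a cell $C$ is a singleton or a set of the form $\{i\in C:z_{i,\ell}\geq s\}$.

\begin{definition}
A partition of $[n]$ is \emph{simple} if it is obtained by splitting each cell along at most $66r^5$ cuts. A part is \emph{mixed} for $S$ if it meets both $S$ and $\overline S$. The \emph{$j$-spread} of a part $P$ is $\max_{i\in P}z_{i,j}-\min_{i\in P}z_{i,j}$.
\end{definition}

There are $(n+1)^{(2r)^{O(r)}}$ simple partitions, and each has $(2r)^{O(r)}$ parts. The proof of the next lemma uses the minimax theorem in the manner of the hard-core lemma \cite{impagliazzo}. Either $S$ can be separated from its complement by few cuts, or the two contain distributions that look alike, between which we can exchange elements at random.

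\begin{lemma}\label{lem:structure}
For every $S\subseteq[n]$ there are a set $S^*$ with $|S^*|=|S|$ and a simple partition with the following property. Let $\vw=\vz(S^*)-\vz(S)$, and let $\lambda_j$ be the largest $j$-spread of a part that is mixed for $S^*$, or $0$ if there is no such part. Then $\|\vw\|_\infty\leq1/2$, and $w_j\geq\lambda_j/4$ for at least $r/2$ coordinates $j$.
\end{lemma}

\begin{proof}
Let $\gamma=1/(4r^3)$. Consider a coordinate $j$, a number $\delta\geq0$ and a cell $C$ that is mixed for $S$. We define three kinds of \emph{tests} on pairs $(p,q)\in(C\setminus S)\times(C\cap S)$, where square brackets denote truth values:
\begin{itemize}
\item \emph{order tests} $[z_{q,\ell}\geq s]-[z_{p,\ell}\geq s]$, for $\ell\in\{1,\dots,r\}$ and $s\in\mathbb R$;
\item \emph{identity tests} $[i\in\{p,q\}]$, for $i\in C$;
\item \emph{interval tests} $[s\leq z_{q,j}\leq s+\delta]$, for $s\in\mathbb R$.
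\end{itemize}
Only finitely many of these functions are distinct. A pair of distributions $\mu$ on $C\setminus S$ and $\nu$ on $C\cap S$ is \emph{$(j,\delta)$-balanced} if every test has expectation at most $\gamma$ for $p\sim\mu$ and $q\sim\nu$. These expectations depend only on the marginals of $(p,q)$.

Let $D_j=\{|z_{i,j}-z_{i',j}|:i,i'\in[n]\}$. Let $\delta_j$ be the least $\delta\in D_j$ for which no cell has a $(j,\delta)$-balanced pair. It exists because, for $\delta=\max D_j$, some interval test is identically $1$.

\emph{Step 1: the partition.} Fix $j$ and a mixed cell $C$. As there is no $(j,\delta_j)$-balanced pair, the minimax theorem gives a probability distribution on tests whose expected value exceeds $\gamma$ on every pair $(p,q)$. We refer to its probabilities as masses and make three groups of cuts.

First, let $G_\ell(y)$ be the mass of the order tests on coordinate $\ell$ with $s\leq y$. Cut $C$ along coordinate $\ell$ wherever $\lfloor4rG_\ell(y)/\gamma\rfloor$ increases. This takes at most $4r/\gamma$ cuts over all $\ell$. Second, cut off as a singleton every $i$ whose identity test has mass at least $\gamma/4$. This takes at most $4/\gamma$ cuts.

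Third, call $y\in\mathbb R$ \emph{heavy} if the interval tests whose intervals contain $y$ have mass at least $\gamma/4$. Take a maximal set of heavy numbers at pairwise distances greater than $\delta_j$. No test interval contains two of them, so there are at most $4/\gamma$. The closed intervals of radius $\delta_j$ around them contain all heavy numbers. Cut $C$ along coordinate $j$ at both ends of each such interval, which takes at most $8/\gamma$ cuts.

Suppose that $p\notin S$ and $q\in S$ still lie in one part. The order tests contribute $\sum_\ell(G_\ell(z_{q,\ell})-G_\ell(z_{p,\ell}))<\gamma/4$ to the expected value on $(p,q)$, and the identity tests contribute less than $\gamma/2$. The interval tests must contribute more than $\gamma/4$, so $z_{q,j}$ is heavy. By the third group of cuts, the part has $j$-spread at most $2\delta_j$.

Doing this for all $j$ takes at most $r(4r+12)/\gamma\leq64r^5$ cuts per cell. Afterwards, every part that is mixed for $S$ has $j$-spread at most $2\delta_j$ for all $j$.

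\emph{Step 2: the exchanges.} Let $J=\{j:\delta_j>0\}$. For $j\in J$, let $\delta_j'$ be the predecessor of $\delta_j$ in $D_j$, and take a $(j,\delta_j')$-balanced pair $(\mu_j,\nu_j)$ in some cell. Draw $p_j\sim\mu_j$ and $q_j,q_j'\sim\nu_j$, all independently, and put
\[
\vw=\sum_{j\in J}(\vz_{p_j}-\vz_{q_j}),\qquad \vw'=\sum_{j\in J}(\vz_{q_j'}-\vz_{q_j}).
\]
Fix a coordinate $\ell$. The variable $w_\ell'$ is symmetric about $0$. If $\delta_\ell=0$, this gives $\Pr[w_\ell'\geq\delta_\ell/2]\geq1/2$. If $\delta_\ell>0$, condition on all draws except $q_\ell$. The event $|w_\ell'|<\delta_\ell/2$ then confines $z_{q_\ell,\ell}$ to an open interval of length $\delta_\ell$. The values $z_{i,\ell}$ in this interval differ by at most $\delta_\ell'$, so the event has probability at most $\gamma$ by the interval tests. In both cases,
\[
\Pr[w_\ell'\geq\delta_\ell/2]\geq(1-\gamma)/2.
\]
Now replace $q_j'$ by $p_j$, for one $j$ at a time. Given the other draws, the event in question says that coordinate $\ell$ of the replaced vector is at least some number $s$. By the order tests, each replacement lowers its probability by at most $\gamma$. Hence $\Pr[w_\ell\geq\delta_\ell/2]\geq(1-\gamma)/2-r\gamma$.

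By the identity tests, the indices $p_j,q_j$ fail to be all distinct with probability at most $r(r-1)\gamma$. Let $Y$ be the number of coordinates with $w_\ell\geq\delta_\ell/2$ if these indices are distinct, and $0$ otherwise. Then
\[
\mathbb E[Y]\geq r\Bigl(\frac12-\bigl(r^2+\tfrac12\bigr)\gamma\Bigr)\geq\frac r2-\frac38>\frac{r-1}2.
\]
As $Y$ is an integer, some outcome has $Y\geq r/2$. For this outcome, obtain $S^*$ from $S$ by adding all $p_j$ and removing all $q_j$. Each of the at most $r$ exchanges stays within a cell, so $\|\vw\|_\infty\leq1/2$.

Finally, cut off the at most $2r$ exchanged indices as singletons. The partition remains simple, and every part that is mixed for $S^*$ is mixed for $S$. Hence $\lambda_j\leq2\delta_j$ for all $j$, and the lemma follows.
\end{proof}

\subsection{An Algorithm for Computing Explanations}

The partition in Lemma~\ref{lem:structure} depends on the unknown set $S$, but we can try all simple partitions. For the correct one, dynamic programming approximates $S^*$ closely enough to preserve its advantage.

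\begin{lemma}\label{lem:dp}
For fixed $r\geq1$, given rational $\vz_1,\dots,\vz_n\in[-1,1]^r$, one can compute in polynomial time a family $\mathcal G$ with the following property. For every $S\subseteq[n]$ there is $T\in\mathcal G$ with $|T|=|S|$ such that all coordinates of $\vz(T)-\vz(S)$ are at least $-1$ and at most $\half$ of them are negative.
\end{lemma}

\begin{proof}
Enumerate all simple partitions and all ways of marking some of their parts. Let $\lambda_j$ be the largest $j$-spread of a marked part, or $0$ if none is marked. For $i$ in a marked part $P$ and $\lambda_j>0$, put
\[
y_{i,j}=\Bigl\lfloor\frac{4n}{\lambda_j}\bigl(z_{i,j}-\min_{i'\in P}z_{i',j}\bigr)\Bigr\rfloor\in\{0,\dots,4n\}.
\]
In all other cases, put $y_{i,j}=0$. The \emph{signature} of a set $T$ consists of the numbers $|T\cap P|$ for all parts $P$ and the sums $\sum_{i\in T}y_{i,j}$ for all $j$. Signatures are additive over disjoint sets and take polynomially many values. By processing the indices in turn and keeping one set per signature, we compute a representative of every attainable signature. The family $\mathcal G$ consists of all these representatives.

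Given $S$, take $S^*$ and the partition from Lemma~\ref{lem:structure}, and mark the parts that are mixed for $S^*$. Let $T$ represent the signature of $S^*$. Then $|T|=|S|$, and $T$ agrees with $S^*$ on the unmarked parts. On the marked parts, the two sets have the same total of part minima and the same total of rounded offsets. For each of the two sets, the rounding remainders in coordinate $j$ sum to a number in $[0,\lambda_j/4]$.

Thus $\vz(T)$ and $\vz(S^*)$ differ in coordinate $j$ by at most $\lambda_j/4\leq1/8$. Coordinate $j$ of $\vz(T)-\vz(S)$ is therefore at least $-5/8$, and it is non-negative whenever $w_j\geq\lambda_j/4$.
\end{proof}

Algorithm~\ref{alg:main} combines Lemmas~\ref{lem:repair} and~\ref{lem:dp}. It guesses a basis $B$ of maximum volume, also known as a barycentric spanner \cite{awerbuch}, among the features that a smallest explanation does not use.

\begin{algorithm}[tb]
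\caption{Computing explanations of excess at most $\half$.}
\label{alg:main}
\textbf{Input:} a monotonic FCN $\N$ of rank $r$, a vector $\vx\in\Delta$, and the kind of explanation.\\
\textbf{Output:} an explanation of that kind for $\N$ and $\vx$.
\begin{algorithmic}[1]
\STATE compute $\vv$, $\vv'$, $c$ and the effects $\va_1,\dots,\va_n$; set $\mathcal F\gets\emptyset$
\FOR{each $B\subseteq[n]$ with $|B|\leq r$ whose effects are linearly independent}
\STATE $E\gets\{i\notin B:\va_i=\sum_{b\in B}z_{i,b}\va_b\text{ for some }\vz_i\in[-1,1]^B\}$
\STATE $Z\gets[n]\setminus(B\cup E)$
\STATE $\mathcal G\gets$ the family of Lemma~\ref{lem:dp} for $(\vz_i)_{i\in E}$, or $\{\emptyset\}$ if $B$ or $E$ is empty
\STATE add $Z\cup T\cup B'$ to $\mathcal F$ for all $T\in\mathcal G$ and $B'\subseteq B$
\ENDFOR
\STATE \textbf{return} a smallest $S\in\mathcal F$ with $\N(\vv^{S|\vv'})=c$
\end{algorithmic}
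\end{algorithm}

\begin{theorem}\label{th:algorithm}
For every fixed $r$, Algorithm~\ref{alg:main} runs in polynomial time and returns an explanation of excess at most $\half$.
\end{theorem}

\begin{proof}
There are at most $(n+1)^r$ choices of $B$, so the running time is polynomial by Lemma~\ref{lem:dp}. Its exponent is $(2r)^{O(r)}$.

Let $S$ be a smallest explanation. Among the subsets of $\overline S$ whose effects form a basis of the span of $\{\va_i:i\in\overline S\}$, let $B$ span a parallelepiped of maximum volume. Replacing $b\in B$ by $i\in\overline S$ multiplies this volume by the absolute value of the coefficient of $\va_b$ in $\va_i$. All these coefficients therefore lie in $[-1,1]$. In the iteration for $B$, we thus have $\overline S\subseteq B\cup E$, and so $S=Z\cup(S\cap E)$.

If $B$ or $E$ is empty, then $\va(Z)=\va(S)$, so $Z\in\mathcal F$ is a smallest explanation. Otherwise, Lemma~\ref{lem:dp} applied to $S\cap E$ in dimension $|B|$ gives $T\in\mathcal G$ with $|Z\cup T|=|S|$ and
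\[
\va(Z\cup T)-\va(S)=\sum_{b\in B}w_b\va_b,
\]
where all $w_b\geq-1$ and at most $\half$ of them are negative. By Lemma~\ref{lem:repair}, some member of $\mathcal F$ of size at most $|S|+\half$ dominates $S$. It is an explanation, so it passes the test in the last line by \eqref{eq:test}.
\end{proof}

Theorems~\ref{th:np}--\ref{th:algorithm} together locate the threshold.

\begin{corollary}
Fix integers $r\geq2$ and $e\geq0$, and consider monotonic FCNs with a known first layer of rank at most $r$. If $e<\half$, then achieving excess $e$ is NP-hard and requires $2^{\Omega(n)}$ calls. If $e\geq\half$, then it is possible in polynomial time, and the shortest candidate lists have worst-case length between $\Omega(n^r)$ and $O((n\log n)^r)$.
\end{corollary}

\section{Discussion and Further Implications}

The link between attributions and formal explanations proposed in \cite{source} survives in an approximate form. Wherever the chain rule applies, the integrated gradient of feature $i$ between $\vv$ and $\vv'$ has magnitude $\boldsymbol\omega\cdot\va_i$. Here $\boldsymbol\omega\geq\zero$ is the average gradient of the output with respect to the first-layer pre-activations. Call $T$ \emph{rankable} if some $\boldsymbol\omega\geq\zero$ satisfies $\boldsymbol\omega\cdot\va_i\geq1$ for $i\in T$ and $\boldsymbol\omega\cdot\va_i\leq1$ for $i\notin T$. By rescaling, every set of top-ranked features with positive scores of this form is rankable.

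\begin{proposition}\label{prop:ranking}
For a monotonic FCN of rank $r\geq1$, there is always a rankable explanation of excess at most $r-1$. For some monotonic ReLU networks of rank $r$, no rankable explanation has smaller excess.
\end{proposition}

\begin{proof}
Let $S$ be a smallest explanation. Minimise $\sum_iy_i$ subject to $\sum_iy_i\va_i\geq\va(S)$ and $\vy\in[0,1]^n$, and let $T$ be the support of an optimal vertex. Then $T$ is an explanation, and it is rankable by complementary slackness. At a vertex, the effects with fractional $y_i$ are linearly independent, so there are at most $r$ of them. If there are none, then $|T|\leq|S|$. Otherwise, at most $|S|-1$ entries equal $1$, and $|T|\leq|S|+r-1$.

For the lower bound, use the network from the proof of Theorem~\ref{th:np} with $r$ rows and $\boldsymbol\theta=\one$. The columns of $\mA$ are the vector $\one$ and $r$ copies of each unit vector multiplied by $r+1$. The column $\one$ alone is an explanation, and an explanation without it has at least $r$ features. A rankable set that contains it has $\omega_j\geq1/r$ for some $j$, when $\boldsymbol\omega$ is scaled to act on the columns of $\mA$. It then contains all $r$ copies for coordinate $j$.
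\end{proof}

Our upper bounds extend to networks with weights of either sign, provided that $\Delta$ is a box on which $\Nt$ is continuous and non-decreasing. The constructions never use the signs of the effects, so we only need to check that domination preserves explanations. For $\vy\in[0,1]^n$, let $F(\vy)$ be the output on the input with entries $v_i+y_i(v_i'-v_i)$, negated if $c=0$. Then $F$ is non-decreasing and depends only on $\sum_iy_i\va_i$. Suppose that $\sum_i(y_i'-y_i)\va_i=\sum_i\alpha_i\va_i$ with $\boldsymbol\alpha\geq\zero$. If $\vy$ and $\vy'$ are interior points, each sufficiently short step $\tau(\vy'-\vy)$ along the segment between them changes $F$ in the same way as the step $\tau\boldsymbol\alpha$. Hence $F(\vy')\geq F(\vy)$. For boundary points, contract both towards the centre of the cube and use continuity.

The size of a smallest contrastive explanation is also a measure of the robustness of a prediction \cite{shi}. For fixed rank $r$, our algorithm places this number among $\half+1$ consecutive integers. By the reduction in Theorem~\ref{th:np}, no shorter range can be guaranteed in polynomial time unless $\mathrm P=\mathrm{NP}$.

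Finally, Theorems~\ref{th:np} and~\ref{th:calls}(a) use weights with many bits. This is unavoidable: for fixed rank and polynomially bounded integer effects, there are only polynomially many sums $\va(S)$, and dynamic programming is exact. Theorems~\ref{th:blackbox} and~\ref{th:calls}(b) use only numbers with $O(\log n)$ bits.

\section{Conclusion and Future Work}

We have shown that monotonicity and continuity do not make cardinality-minimal explanations tractable, and that black-box access does not even allow a useful approximation. Once the first layer is known, its rank determines what is possible. The optimal excess is exactly $\half$, for every fixed rank and arbitrary later layers, and the number of candidates needed is $n^r$ up to logarithmic factors.

Our polynomial-time algorithm establishes this threshold but is not practical, since its exponent is $(2r)^{O(r)}$. We do not know whether excess $\half$ can be achieved in time $n^{O(r)}$. For algorithms that choose their calls adaptively, a gap also remains between $\Omega(n^{r-1})$ and $O((n\log n)^r)$ calls.

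\end{document}
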